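# Sharp Computable Shifts for the Shifted Power Method over Unit Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how small the shifts of the shifted power method over a product of unit spheres can be when they are chosen from easily computed norms of the tensor. In a block of degree $d\ge2$, any shift exceeding the largest singular value of the corresponding unfolding, or its largest absolute row sum, guarantees convergence to a KKT point. The only exception is $d=3$, where the factor $3/(2\sqrt2)$ is needed. For convergence up to signs, it also suffices to exceed $\sqrt{3/4-1/(2d)}$ times the Frobenius norm or, if $d\ge600$, half the sum of the absolute entries. Cycling examples show that none of these constants can be lowered.

**Keywords:** shifted power method, polynomial optimization, tensor unfolding, convergence, lower bound

**AMS subject classification:** 65K10, 15A69, 90C26

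## 1. Introduction

Maximizing a polynomial over unit spheres is the basic task in rank-1 tensor approximation (De Lathauwer et al. 2000) and in computing tensor eigenvalues (Wang et al. 2009, Kolda & Mayo 2011). We consider the problem

$$\max\ f(\mathbf x_1,\dots,\mathbf x_s)=\mathcal A\mathbf x_1^{d_1}\cdots\mathbf x_s^{d_s}\quad\text{s.t.}\quad\|\mathbf x_i\|=1,\ \ \mathbf x_i\in\mathbb R^{n_i},\ \ i=1,\dots,s,\tag{1.1}$$

where the real tensor $\mathcal A$ is symmetric within each of its $s$ index blocks.

The shifted power method updates one block at a time, adding a shift $\alpha_i\mathbf x_i$ before normalizing. Large shifts make the steps short, while small shifts may destroy convergence. The usual analysis takes the shift large enough to make a modified objective convex (Regalia & Kofidis 2003). For $s=1$, Kolda and Mayo (2011) require a shift exceeding $d_1-1$ times the spectral norm of $\mathcal A$. That norm is NP-hard to compute (Hillar & Lim 2013), and their explicit substitute is $(d_1-1)\|\mathcal A\|_1$, where $\|\mathcal A\|_1$ is the sum of the absolute entries. Kileel and Pereira (2019) proved convergence of the whole sequence under convexity, and found smaller convexifying shifts for the special forms in their decomposition algorithm. For several blocks, Wang et al. (2025) proved convergence when $\alpha_i$ is at least $d_i-1$ times the spectral norm.

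Wang (2015) proposed the range $\alpha_i>\|\mathcal A\|_1$, which is unusual in having no factor depending on the degree. The convexity argument given for this range omits the factor $d_i(d_i-1)$ in the Hessian. Indeed, $-x_1^d+\alpha\|\mathbf x\|^2$ is not convex on the unit ball when $1<\alpha<d(d-1)/2$, although its tensor has $\|\mathcal A\|_1=1$. This leaves open whether the range is valid, and how far it can be improved. Our contributions are the following.

1. The range is valid. In a block of degree $d_i\ge2$, the bound $\|\mathcal A\|_1$ can be replaced by the largest singular value of an unfolding, or by its largest Geršgorin row sum. The constant in front is $1$ for $d_i\ne3$ and $3/(2\sqrt2)$ for $d_i=3$.
2. For convergence up to signs, the bound can also be replaced by $\sqrt{3/4-1/(2d_i)}$ times the Frobenius norm, or by $\frac12\|\mathcal A\|_1$ when $d_i\ge600$.
3. Each of these constants is optimal. For one block of dimension two and degree at least three, every smaller constant admits an attracting cycle of non-KKT points.

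Bounding the spectral norm by the unfolding norm in the earlier results gives the constant $d_i-1$, which we replace by the optimal one. For orthogonally decomposable symmetric tensors the two norms coincide, so for order at least three our bound also improves the spectral norm condition itself. For general tensors neither condition implies the other. Our proofs use no convexity of the objective.

Section 2 fixes the notation. Section 3 states the algorithm and proves convergence, and Section 4 gives the matching examples.

## 2. Preliminaries and Notations

Tensors carry the entrywise inner product and the Frobenius norm $\|\cdot\|$. Let $A_{(i)}$ be the unfolding of $\mathcal A$ whose rows are indexed by one index of block $i$ and whose columns are indexed by all the remaining indices. Denote by $\sigma_i$ its largest singular value and by $R_i$ its largest absolute row sum. Then

$$\sigma_i\le\|\mathcal A\|\le\|\mathcal A\|_1,\qquad\text{and}\qquad\sigma_i\le R_i\le\|\mathcal A\|_1\ \text{ if }d_i\ge2.\tag{2.1}$$

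To see that $\sigma_i\le R_i$, exchange two indices of block $i$. This shows that every absolute column sum of $A_{(i)}$ is at most $R_i$, and $\sigma_i^2$ is at most the product of the largest row and column sums.

For a symmetric tensor $\mathcal B$ we write $\sigma(\mathcal B)$ for the largest singular value of its unfolding. If $\mathcal B$ is obtained by contracting all blocks of $\mathcal A$ except block $i$ with unit vectors, then

$$\sigma(\mathcal B)\le\sigma_i,\qquad\|\mathcal B\|\le\|\mathcal A\|,\qquad\|\mathcal B\|_1\le\|\mathcal A\|_1.\tag{2.2}$$

As usual, $\mathcal B\mathbf x^d$ and $\mathcal B\mathbf x^{d-1}$ denote contractions. A product $\mathbf v_1\cdots\mathbf v_m$ of vectors denotes their outer product averaged over all orderings, and we extend this commutative product linearly. We have $\langle\mathbf v_1\cdots\mathbf v_m,\mathbf y^m\rangle=\prod_j\langle\mathbf v_j,\mathbf y\rangle$ and, for a unit vector $\mathbf x$,

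$$\langle\mathbf x^m\mathbf v,\mathbf x^m\mathbf w\rangle=\frac{\langle\mathbf v,\mathbf w\rangle+m\langle\mathbf x,\mathbf v\rangle\langle\mathbf x,\mathbf w\rangle}{m+1}.\tag{2.3}$$

If $\mathcal B$ and $\mathcal U$ are symmetric of orders $d$ and $d-1$, the definition of $\sigma(\mathcal B)$ gives

$$|\langle\mathcal B,\mathbf z\,\mathcal U\rangle|\le\sigma(\mathcal B)\,\|\mathbf z\|\,\|\mathcal U\|.\tag{2.4}$$

An entry is *diagonal* if all its indices agree. An off-diagonal entry of a symmetric tensor $\mathcal E$ of order $d$ is repeated at least $d$ times, so its modulus is at most $\|\mathcal E\|/\sqrt d$.

For unit vectors $\mathbf x,\mathbf y$ we put $c=\langle\mathbf x,\mathbf y\rangle$ and $q=1-c^2$. The vector $\mathbf y-c\mathbf x$ is orthogonal to $\mathbf x$ and has norm $\sqrt q$. Hence the $j$-th coordinates $\xi,\eta$ of $\mathbf x,\mathbf y$ satisfy

$$(\eta-c\xi)^2\le q(1-\xi^2),\quad\text{or equivalently}\quad\xi^2+\eta^2-2c\xi\eta\le q.\tag{2.5}$$

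If $0\le c<1$, this implies $\xi^2+\eta^2\le1+c$.

Finally, for $d\ge2$ we set

$$\kappa_d=\begin{cases}3/(2\sqrt2),&d=3,\\ 1,&d\ne3,\end{cases}\qquad\qquad\varphi_d=\sqrt{\frac34-\frac1{2d}}.$$

## 3. Algorithm and Convergence

We study the iteration of (Wang 2015), without a stopping test and with a convention for a vanishing update.

**Algorithm 3.1.**

**Input:** the tensor $\mathcal A$, positive shifts $\alpha_1,\dots,\alpha_s$, and unit vectors $\mathbf x_1^{(0)},\dots,\mathbf x_s^{(0)}$.

**Iterative Step:** For $k=0,1,\dots$ and $i=1,\dots,s$, contract the blocks $j<i$ of $\mathcal A$ with $\mathbf x_j^{(k+1)}$ and the blocks $j>i$ with $\mathbf x_j^{(k)}$. With the resulting symmetric tensor $\mathcal B$, compute

$$\hat{\mathbf x}=\mathcal B(\mathbf x_i^{(k)})^{d_i-1}+\alpha_i\mathbf x_i^{(k)},\qquad\mathbf x_i^{(k+1)}=\hat{\mathbf x}/\|\hat{\mathbf x}\|.$$

If $\hat{\mathbf x}=0$, put $\mathbf x_i^{(k+1)}=\mathbf x_i^{(k)}$.

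To analyze one update, we fix its two endpoints and regard the tensor as the unknown. For $d\ge2$ and unit vectors $\mathbf x,\mathbf y$ with $0\le c<1$, define

$$\mathcal E_\lambda=\frac{\lambda(\mathbf y^d-\mathbf x^d)+\mathbf x^{d-1}(\mathbf x-c\mathbf y)}{q}.$$

The vector $\mathbf x-c\mathbf y$ is orthogonal to $\mathbf y$. So whenever $\mathcal B\mathbf x^{d-1}+\alpha\mathbf x$ is a multiple of $\mathbf y$,

$$\frac\lambda q\left(\mathcal B\mathbf y^d-\mathcal B\mathbf x^d\right)=\alpha+\langle\mathcal B,\mathcal E_\lambda\rangle.\tag{3.1}$$

Ascent follows if some $\lambda>0$ makes $\mathcal E_\lambda$ small in the appropriate dual norm. The next three lemmas find such a $\lambda$, always assuming $d\ge2$ and $0\le c<1$.

**Lemma 3.1.** *There is $\lambda\in(0,1]$ such that*

$$|\langle\mathcal B,\mathcal E_\lambda\rangle|\le\kappa_d\,\sigma(\mathcal B)\quad\text{for every symmetric tensor }\mathcal B\text{ of order }d.\tag{3.2}$$

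*If $d\ge4$, one may take $\lambda=1/d$. If $dq\ge49$, one may also take any $\lambda\in[2q/5,3q/5]$.*

*Proof.* For $d=2$, put $\mathbf u=(\mathbf y-c\mathbf x)/\sqrt q$. Then $\mathcal E_{1/2}=(\mathbf x^2+\mathbf u^2)/2$, and (2.4) applies.

For $d=3$, choose orthonormal $\mathbf u,\mathbf v$ and $a>b\ge0$ with $\mathbf x=a\mathbf u+b\mathbf v$ and $\mathbf y=b\mathbf u+a\mathbf v$. Then $a^2+b^2=1$, $q=(a^2-b^2)^2$ and $\mathbf x-c\mathbf y=(a^2-b^2)(a\mathbf u-b\mathbf v)$. For $\lambda=(a+b)^2/6$, expansion gives

$$6(a+b)\,\mathcal E_\lambda=(5a^2+b^2)\mathbf u^3+(a^2+5b^2)\mathbf v^3+3ab\,(\mathbf u+\mathbf v)(\mathbf u^2+\mathbf v^2).$$

By (2.4) and $1\le a+b\le\sqrt2$,

$$|\langle\mathcal B,\mathcal E_\lambda\rangle|\le\frac{1+ab}{a+b}\,\sigma(\mathcal B)=\frac12\Big(a+b+\frac1{a+b}\Big)\sigma(\mathcal B)\le\kappa_3\,\sigma(\mathcal B).$$

Now let $d\ge4$ and $m=d-2$. Define

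$$\mathcal Z=\mathbf x^m(\mathbf x-c\mathbf y),\qquad\mathcal D=\mathbf y^{m+1}-\mathbf x^m\mathbf y,\qquad\mathcal U_t=\mathcal Z+ct\,\mathcal D,$$

and let $\mathcal V_t$ be $\mathcal U_t$ with $\mathbf x$ and $\mathbf y$ exchanged. From (2.3),

$$\|\mathcal Z\|^2=q^2+\frac{c^2q}{m+1},\qquad\langle\mathcal Z,\mathcal D\rangle=-\frac{mcq}{m+1},\qquad\|\mathcal D\|^2=\frac{qH}{m+1},$$

where $H=2(m+1)(1-c^m)/q-m$. Therefore

$$\|\mathcal U_t\|^2=\|\mathcal V_t\|^2=q^2+\frac{c^2q}{m+1}\,\psi(t),\qquad\psi(t)=1-2mt+Ht^2.$$

If $0<\lambda<1$ and $(1-\lambda)t_1=\lambda(1+t_2)$, comparing the coefficients of $\mathbf x^d$, $\mathbf x^{d-1}\mathbf y$, $\mathbf x\mathbf y^{d-1}$ and $\mathbf y^d$ shows that

$$q\,\mathcal E_\lambda=(1-\lambda)\,\mathbf x\,\mathcal U_{t_1}+\lambda\,\mathbf y\,\mathcal V_{t_2}.$$

By (2.4) and the Cauchy–Schwarz inequality,

$$q\,|\langle\mathcal B,\mathcal E_\lambda\rangle|\le\sigma(\mathcal B)\Big(q^2+\frac{c^2q}{m+1}\Psi\Big)^{1/2},\qquad\Psi=(1-\lambda)\psi(t_1)+\lambda\psi(t_2).$$

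It remains to arrange $\Psi\le0$.

For $\lambda=1/d$, take $t_1=t_2=1/m$. Since $m\ge2$, Bernoulli's inequality gives $1-c^m\le mq/2$. Hence $H\le m^2$ and $\Psi=H/m^2-1\le0$.

For $dq\ge49$ and $\lambda\in[2q/5,3q/5]$, take $t_1=\lambda/(1-\lambda)$ and $t_2=0$. Since $0\le qH\le m(2-q)+2$,

$$\frac{H\lambda}{1-\lambda}\le\frac{3\,(m(2-q)+2)}{5-3q}\le\frac{3m}2+3.$$

Thus

$$\Psi=1-2m\lambda+\frac{H\lambda^2}{1-\lambda}\le1-\frac{\lambda(d-8)}2\le1-\frac{q(d-8)}5<0.\qquad\square$$

**Lemma 3.2.** *There is $\lambda\in(0,1]$ such that $\|\mathcal E_\lambda\|\le\varphi_d$.*

*Proof.* Put $\mathcal P=\mathbf x^{d-1}(\mathbf x-c\mathbf y)/q$ and $\mathcal Q=\mathbf y^d-\mathbf x^d$. Then $\|\mathcal P\|^2=1+c^2/(dq)$, $\langle\mathcal P,\mathcal Q\rangle=-1$ and $\|\mathcal Q\|^2=2(1-c^d)$. For $\lambda=q/\|\mathcal Q\|^2\le1/2$ we get $\|\mathcal E_\lambda\|^2=\|\mathcal P\|^2-\|\mathcal Q\|^{-2}$, and so

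$$4\left(\varphi_d^2-\|\mathcal E_\lambda\|^2\right)=\frac{1+c^d}{1-c^d}-\frac2d\cdot\frac{1+c^2}{1-c^2}.$$

This is nonnegative for $c=0$. For $c=e^{-t}$ it equals $\coth(dt/2)-(2/d)\coth t$, which is nonnegative because $z\coth z$ increases for $z>0$. $\square$

**Lemma 3.3.** *If $d\ge600$, there is $\lambda\in(0,1]$ such that every entry of $\mathcal E_\lambda$ has modulus at most $1/2$.*

*Proof.* With $\xi,\eta$ the $j$-th coordinates of $\mathbf x,\mathbf y$, the $j$-th diagonal entry is

$$e_j(\lambda)=\frac{\lambda(\eta^d-\xi^d)+\xi^{d-1}(\xi-c\eta)}q.$$

Whenever (3.2) holds, taking $\mathcal B=\mathcal E_\lambda$ and taking $\mathcal B$ diagonal with entries $\pm1$ give

$$\|\mathcal E_\lambda\|\le1,\qquad\sum_j|e_j(\lambda)|\le1.\tag{3.3}$$

The off-diagonal entries then have modulus at most $1/\sqrt d$. Put $T=\sqrt{dq}$.

*Case 1: $T\ge7$.* By Lemma 3.1, (3.3) holds for $\lambda=\tau q$ with $\tau\in I=[2/5,3/5]$. We have

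$$e_j(\tau q)=(1-\tau)\xi^d+\tau\eta^d-c\,\xi^{d-1}(\eta-c\xi)/q.$$

By (2.5), the last term has modulus at most

$$q^{-1/2}\max_{0\le t\le1}t^{d-1}\sqrt{1-t^2}=\frac{(1-1/d)^{(d-1)/2}}T\le\frac2{21}.$$

Also $\min(\xi^2,\eta^2)\le(1+c)/2\le1-q/4$, so $\min(|\xi|^d,|\eta|^d)\le e^{-49/8}<0.003$. Hence at one endpoint of $I$,

$$|e_j(\tau q)|\le\frac25+0.003+\frac2{21}<\frac12.$$

The sets $\{\tau\in I:|e_j(\tau q)|>1/2\}$ are therefore proper, relatively open subsets of $I$. They are pairwise disjoint by (3.3). Since $I$ is connected, some $\tau$ lies in none of them, and $\lambda=\tau q$ works.

*Case 2: $T<7$.* For an index $j$, put $\mu=\max(|\xi|,|\eta|)$ and $W=d(1-\mu^2)$. Then $\mu^{d-2}\le e^{-0.49W}$. Inequality (2.5), which is symmetric in $\xi$ and $\eta$, gives

$$|\eta-\xi|\le q+\sqrt{q(1-\mu^2)}=T(T+\sqrt W)/d.\tag{3.4}$$

Write

$$q\,e_j(1/d)=\frac{\eta^d-\xi^d-d\,\xi^{d-1}(\eta-\xi)}d+(1-c)\,\xi^{d-1}\eta.$$

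Taylor's theorem and (3.4) yield

$$|e_j(1/d)|\le e^{-0.49W}\Big(1+\tfrac12(7+\sqrt W)^2\Big),\tag{3.5}$$

$$|e_j(\lambda)-e_j(1/d)|\le\frac{|d\lambda-1|}T\,e^{-0.49W}(7+\sqrt W).\tag{3.6}$$

If $|e_j(1/d)|\le1/2$ for all $j$, then $\lambda=1/d$ works by (3.3). Otherwise fix $j$ with $|e_j(1/d)|>1/2$. For $W\ge10$ the right side of (3.5) is decreasing and less than $0.4$, so this index has $W<10$. Thus $\mu>0.99$ and $|\eta-\xi|\le10.2\,T/d<0.12$, and in particular $t=\eta/\xi$ is positive. Moreover $t\ne1$, since otherwise $|e_j(1/d)|=|\xi|^d/(1+c)\le1/2$. Choose

$$\lambda=\frac{1-t^2}{2(1-t^d)}\in(0,\tfrac12].$$

Then $e_j(\lambda)=\xi^{d-2}(\xi^2+\eta^2-2c\xi\eta)/(2q)$, which has modulus at most $1/2$ by (2.5).

We check the other entries. By Cauchy's mean value theorem, $d\lambda$ lies between $1$ and $t^{2-d}$. If $t>1$, then $1\ge d\lambda\ge t^{-d}\ge1-d(1-1/t)$. If $t<1$, the inequality $t^d\le1/(1+d(1-t))$ gives $1\le d\lambda\le1+d(1-t)$. In both cases

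$$|d\lambda-1|\le d\,|\eta-\xi|/\mu\le11T.$$

Since $\|\mathbf y^d-\mathbf x^d\|^2=2(1-c^d)\le T^2$, it follows that $\|\mathcal E_\lambda\|\le\|\mathcal E_{1/d}\|+11\le12$. So the off-diagonal entries have modulus at most $12/\sqrt{600}<1/2$.

Finally let $l\ne j$. One of $\mathbf x,\mathbf y$ has $l$-th coordinate of modulus less than $\sqrt{10/d}<0.13$, and $\|\mathbf x-\mathbf y\|\le\sqrt{2q}<0.41$. Hence index $l$ has $\mu<0.54$ and $W>300$. Then (3.5) and (3.6) give $|e_l(\lambda)|<1/2$. $\square$

**Lemma 3.4.** *Let $\mathcal B$ be symmetric of order $d$. If $d=1$, let $\beta=0$. If $d\ge2$, let $\beta$ be $\kappa_d\sigma(\mathcal B)$, or $\varphi_d\|\mathcal B\|$, or, provided $d\ge600$, $\frac12\|\mathcal B\|_1$. Suppose that $\alpha>\beta$ and $\mathcal B\mathbf x^{d-1}+\alpha\mathbf x=\rho\mathbf y$, where $\rho>0$ and $\mathbf x,\mathbf y$ are unit vectors. Put $\tilde{\mathbf y}=-\mathbf y$ if $d$ is even and $\langle\mathbf x,\mathbf y\rangle<0$, and $\tilde{\mathbf y}=\mathbf y$ otherwise. Then*

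$$\mathcal B\mathbf y^d-\mathcal B\mathbf x^d\ge\frac{\alpha-\beta}2\,\|\tilde{\mathbf y}-\mathbf x\|^2.$$

*Proof.* Let $c=\langle\mathbf x,\tilde{\mathbf y}\rangle$, so that the right side is $(\alpha-\beta)(1-c)$. If $d=1$, the left side equals $(\rho+\alpha)(1-c)$. The case $c=1$ is trivial.

If $d\ge2$ and $0\le c<1$, apply the relevant one of Lemmas 3.1–3.3 to $\mathbf x,\tilde{\mathbf y}$. It gives $\lambda\in(0,1]$ with $|\langle\mathcal B,\mathcal E_\lambda\rangle|\le\beta$. By (3.1), the left side is at least $(\alpha-\beta)q/\lambda\ge(\alpha-\beta)(1-c)$.

There remains the case of odd $d\ge3$ and $c<0$. Here $\mathcal B\mathbf x^d=\rho c-\alpha<-\alpha$. Since $|\mathcal B\mathbf x^d|\le\sigma(\mathcal B)$, the first choice of $\beta$ cannot occur. For the other two choices we claim that

$$|\mathcal B\mathbf x^d+\mathcal B\mathbf y^d|\le2\beta.$$

We have $\|\mathbf x^d+\mathbf y^d\|^2=2+2c^d\le2\le4\varphi_d^2$, which settles the second choice. It also shows that the off-diagonal entries of $\mathbf x^d+\mathbf y^d$ have modulus at most $1$. The same holds for a diagonal entry $\xi^d+\eta^d$: this is clear if $\xi\eta\le0$, and otherwise (2.5) gives $\xi^2+\eta^2\le1$. This settles the third choice. Consequently

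$$\mathcal B\mathbf y^d-\mathcal B\mathbf x^d\ge2(\alpha-\beta)\ge(\alpha-\beta)(1-c).\qquad\square$$

**Theorem 3.1.** *Suppose that all shifts are positive, and that each block with $d_i\ge2$ satisfies at least one of the following conditions:*

- *(a) $\alpha_i>\kappa_{d_i}\sigma_i$;*
- *(b) $\alpha_i>\kappa_{d_i}R_i$;*
- *(c) $\alpha_i>\varphi_{d_i}\|\mathcal A\|$;*
- *(d) $d_i\ge600$ and $\alpha_i>\frac12\|\mathcal A\|_1$.*

*Then, for every initial point of Algorithm 3.1,*

*(1) the objective values are nondecreasing;*

*(2) after suitable sign changes in the blocks of even degree, the whole sequence converges to a KKT point of (1.1). No sign change is needed in a block with $\alpha_i>\sigma_i$, and in particular none under (a) or (b).*

*Proof.* By (2.1), condition (b) implies (a). By (2.2), Lemma 3.4 applies to every update with $\hat{\mathbf x}\ne0$, and $\alpha_i-\beta$ is bounded below by a positive constant. This proves (1).

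For (2), replace each new vector $\mathbf y$ by $\tilde{\mathbf y}$. Negating a block of even degree negates its own next update and affects neither $f$ nor the other blocks. So the modified sequence $\mathbf x^{(k)}$ differs from the original one only by such signs. If $\alpha_i>\sigma_i$, then $\langle\hat{\mathbf x},\mathbf x_i^{(k)}\rangle\ge\alpha_i-\sigma_i>0$, and block $i$ is never modified.

Put $\Delta_k=\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|$, and let $\operatorname{grad}f$ be the gradient along the product of spheres. There are constants $\gamma,C>0$ such that

$$f(\mathbf x^{(k+1)})-f(\mathbf x^{(k)})\ge\gamma\Delta_k^2,\qquad\|\operatorname{grad}f(\mathbf x^{(k)})\|\le C\Delta_k.\tag{3.7}$$

The first inequality follows from Lemma 3.4. For the second, consider the point just before block $i$ is updated. There the $i$-th component of $\operatorname{grad}f$ is $d_i$ times the projection of $\hat{\mathbf x}$ orthogonal to $\mathbf x_i^{(k)}$, so its norm is at most $d_i(\|\mathcal A\|+\alpha_i)\Delta_k$. That point lies within $\Delta_k$ of $\mathbf x^{(k)}$, and $\operatorname{grad}f$ is Lipschitz.

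We finish with the standard Łojasiewicz argument, used for power methods in (Uschmajew 2015, Kileel & Pereira 2019). Let $f^*=\lim f(\mathbf x^{(k)})$ and $r_k=f^*-f(\mathbf x^{(k)})$. Since $f$ is real analytic and the level set $\{f=f^*\}$ is compact, the Łojasiewicz gradient inequality provides $\theta\in(0,1)$ and $L>0$ such that $|f-f^*|^{1-\theta}\le L\|\operatorname{grad}f\|$ near that level set. If some $r_k=0$, the sequence is constant from then on. Otherwise, for large $k$,

$$r_k^\theta-r_{k+1}^\theta\ge\theta\,r_k^{\theta-1}(r_k-r_{k+1})\ge\frac{\theta\gamma}{LC}\,\Delta_k.$$

Thus $\sum\Delta_k<\infty$ and the sequence converges. By (3.7), its limit is a KKT point. $\square$

By (2.1), the range $\alpha_i>\|\mathcal A\|_1$ implies both (c) and $\alpha_i>\sigma_i$. So the range of (Wang 2015) gives convergence in every degree, without sign changes.

## 4. Examples and Sharpness

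**Theorem 4.1.** *Fix the degrees and dimensions in (1.1), and a block $i$ with $d_i\ge2$ and $n_i\ge2$. Replace the constant in any one of the inequalities*

$$\alpha_i>\kappa_{d_i}\sigma_i,\qquad\alpha_i>\kappa_{d_i}R_i,\qquad\alpha_i>\varphi_{d_i}\|\mathcal A\|,\qquad\alpha_i>\tfrac12\|\mathcal A\|_1$$

*by a smaller one. Then there are a tensor and positive shifts satisfying the new inequality, with $\alpha_j>\|\mathcal A\|_1$ for $j\ne i$, for which Algorithm 3.1 has a cycle of two non-KKT points. If $s=1$, $n_1=2$ and $d_1\ge3$, the cycle can be chosen attracting, and the failure occurs on an open set of tensors, shifts and initial points.*

*Proof.* First take one block of dimension two. Drop the block subscript and write $\mathbf x=(x_1,x_2)$. At a KKT point $\hat{\mathbf x}$ is a multiple of $\mathbf x$, so a cycle of two nonparallel vectors contains no KKT point. It suffices to construct such cycles with the ratio of the shift to the norm tending to the stated constant.

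*(i) Degree two, all four norms.* Take

$$\mathcal A=\begin{pmatrix}-1&\varepsilon\\ \varepsilon&-1\end{pmatrix},\qquad\alpha=1,\qquad\varepsilon>0.$$

The iteration exchanges $(1,0)$ and $(0,1)$. As $\varepsilon\to0$, we have $\sigma=R\to1$, $\|\mathcal A\|\to\sqrt2=1/\varphi_2$ and $\|\mathcal A\|_1\to2$.

*(ii) The constant $1$ for $d\ge4$, and the constant $1/2$ for $d\ge3$.* Put $p=(d-2)/2$ and take

$$f=-(1-p\varepsilon^2)\,x_1^d-\big(1+2p(2p^2-1)\varepsilon^2\big)\,x_2^d,\qquad\alpha=1.$$

Let $\varepsilon>0$ be small and $\zeta$ be near $1$. At the point $(\sqrt{1-\varepsilon^2\zeta^2},\,\varepsilon\zeta)$,

$$\hat{\mathbf x}=\Big(\varepsilon^2\big(p(1+\zeta^2)+O(\varepsilon)\big),\ \ \varepsilon\big(\zeta+O(\varepsilon)\big)\Big).$$

The next iterate is therefore $(\varepsilon\omega,\sqrt{1-\varepsilon^2\omega^2})$ with

$$\omega=p(\zeta+1/\zeta)+O(\varepsilon).$$

In the same way, the following iterate is $(\sqrt{1-\varepsilon^2\zeta'^2},\,\varepsilon\zeta')$ with

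$$\zeta'=p\omega-\frac{2p(2p^2-1)}\omega+O(\varepsilon).$$

After the displayed powers of $\varepsilon$ are cancelled, $\zeta'$ is a smooth function of $(\zeta,\varepsilon)$ near $(1,0)$. At that point $\omega=2p$, $\zeta'=1$ and $\partial\zeta'/\partial\zeta=0$. By the implicit function theorem, for small $\varepsilon$ the map $\zeta\mapsto\zeta'$ has a fixed point with derivative near zero. This gives an attracting two-cycle. As $\varepsilon\to0$, we have $\sigma=R\to1$ and $\|\mathcal A\|_1\to2$.

*(iii) The constant $\kappa_3$.* Take $f=-x_1^3-x_2^3$, for which $\sigma=R=1$. For a unit vector $(a,b)$ with $a>b>0$, put $\alpha=(1+ab)/(a+b)$. Then $\alpha-a=b^2/(a+b)$ and $\alpha-b=a^2/(a+b)$. Since

$$\hat{\mathbf x}=\big(x_1(\alpha-x_1),\ x_2(\alpha-x_2)\big),$$

the iteration exchanges $(a,b)$ and $(b,a)$. In the coordinate $\log(x_2/x_1)$, its derivative at either point is

$$1-\frac{a^2b}{\alpha-b}-\frac{ab^2}{\alpha-a}=-2ab\in(-1,0),$$

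so the cycle is attracting. As $a\to1/\sqrt2$, we have $\alpha\to\kappa_3$.

*(iv) The constant $\varphi_d$ for $d\ge3$.* Take $f=-x_1^d-(d-1)x_1^{d-2}x_2^2$. Then $\|\mathcal A\|^2=1+(d-1)^2/\binom d2=4\varphi_d^2$. At $\mathbf x=(1,t)/\sqrt{1+t^2}$ we have $\hat{\mathbf x}=(m_1x_1,m_2x_2)$, where

$$m_1=\alpha-\Big(1+\frac{(d-1)(d-2)}d\,t^2\Big)(1+t^2)^{1-d/2},\qquad m_2=\alpha-\frac{2(d-1)}d(1+t^2)^{1-d/2}.$$

Hence $m_1+m_2=2(\alpha-g(t))$ for an even analytic function

$$g(t)=2\varphi_d^2-\frac{d-2}4\,t^2+O(t^4).$$

Choose a small $t_0>0$ and put $\alpha=g(t_0)$. Near $\pm t_0$ the factor $m_1$ is close to $\frac12-\frac1d>0$, and the iteration reads

$$t\mapsto-t+\frac{2t(\alpha-g(t))}{m_1}.$$

It exchanges $t_0$ and $-t_0$. Its derivative at these points is $-1-2t_0g'(t_0)/m_1$, which lies in $(-1,0)$ for small $t_0$. As $t_0\to0$, we have $\alpha/\|\mathcal A\|\to\varphi_d$.

In (ii)–(iv) the derivative of the return map has modulus less than one. Each cycle therefore attracts a neighborhood and persists under small changes of the tensor and the shift.

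For the general format, let $h$ be one of the binary forms above, written in the first two coordinates of $\mathbf x_i$, and put

$$f=h(\mathbf x_i)\prod_{j\ne i}(\mathbf x_j)_1^{d_j}.$$

The four norms are those of $h$. Start each block $j\ne i$ at the first coordinate vector $\mathbf e_1$. Its unnormalized update is $(h(\mathbf x_i)+\alpha_j)\mathbf e_1$, a positive multiple of $\mathbf e_1$. These blocks never move, and block $i$ follows the cycle. $\square$

## 5. Conclusion

We have found the optimal shift constants for the unfolding norm, the Geršgorin row sum and the Frobenius norm in every degree $d\ge2$, with convergence understood up to signs in the Frobenius case. All of them are bounded independently of the degree and the dimension.

For the sum of the absolute entries, the optimal constant for convergence up to signs is exactly $1/2$ when $d\ge600$. For $2\le d<600$ we have only placed it between $1/2$ and $\varphi_d<\sqrt3/2$. The number $600$ has not been optimized, but some restriction is necessary: example (iii) shows that the constant for $d=3$ is at least $3/(4\sqrt2)>1/2$.
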